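# Communicating Subgraph GNNs: An Exact Match with Probing and Lift-and-Project

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Wang and Li showed that a Subgraph GNN, which runs an independent message-passing network for each branching candidate, can approximate Strong Branching. We ask what the network computes when its copies communicate. The three standard ways of connecting the copies turn out to match three classical ways of combining branching disjunctions. Broadcasting matches probing, pooling matches the Balas–Ceria–Cornuéjols closure, and swapping anchor and node matches the Lovász–Schrijver operator. The match holds at every rank $k$, for networks with $k$ nested anchors. Each network represents its relaxation on mixed-binary programs. Conversely, the relaxation, applied to locally defined formulations, distinguishes every pair of graphs that the network distinguishes. Extra anchors are no substitute for communication: on set covering instances with $n$ variables, a pooling network with $\log_2 n-O(1)$ anchors cannot represent a bound that a swapping network represents with one.

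## 1 Introduction

Solvers for Mixed-Integer Linear Programming (MILP) learn about an instance by trying out disjunctions $x_a=0\ \vee\ x_a=1$. **Strong Branching** solves the two resulting linear programs (LPs) for every candidate and scores the candidate by their values. Since Gasse et al. (2019), Graph Neural Networks (GNNs) have been a standard tool for imitating this expensive rule.

Which GNNs are able to do so? Message-passing GNNs represent LP values (Chen et al., 2023) but not Strong Branching scores, for which Chen et al. (2024) used second-order folklore GNNs. Zhou, Wang and Li (2025) showed that **node-anchored Subgraph GNNs** suffice. In their construction, the copy of the graph anchored at $x_a$ solves the two children of $x_a$, and the copies never exchange information.

Both communities have gone beyond independent copies. Solvers fix variables whose children are infeasible, and they intersect the convex hulls of the disjunctions. Subgraph GNNs use cross-subgraph operations, which Zhang et al. (2023) arranged in a strict hierarchy. We show that these are the same steps.

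| Type | Added operation | Test of Zhang et al. ($k=1$) | Matching relaxation |
|---|---|---|---|
| 1 | Broadcast to all copies | PSWL(VS) | Depth-$k$ probing |
| 2 | Pool a node over all copies | GSWL | Lift-and-project closure $N_0^k$ |
| 3 | Swap anchor and node | SSWL | Lovász–Schrijver closure $N^k$ |

- **Sufficiency.** Each network represents the optimal value and the minimum-norm optimum of its relaxation (Theorem 1). For $k=1$, a layer has the same asymptotic cost as with independent copies.
- **Necessity.** Two graphs are indistinguishable by the network if and only if the relaxation has the same value on every local formulation built from them (Theorem 2).
- **Separations.** Each operation is needed. No fixed number of anchors replaces broadcasting or swapping (Theorem 3). In particular, the network of Zhou, Wang and Li cannot represent Strong Branching with iterated variable fixing, a case that their finite-score hypothesis excludes.

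The closest earlier work concerns the Sherali–Adams hierarchy. Extending Tinhofer (1986), Atserias and Maneva (2013), Malkin (2014) and Grohe and Otto (2015) matched its levels on the isomorphism polytope with pebble games and refinement algorithms. Atserias and Maneva also transferred this to locally defined LPs, an idea we borrow. As $N$ is the first Sherali–Adams level, our type-3 result for $k=1$ is essentially theirs. Related results cover constraint satisfaction (Barto et al., 2024) and semidefinite programs (Roberson and Seppelt, 2023; Qian and Morris, 2026). To our knowledge, no exact characterization was known for $N_0^k$ at any rank, for $N^k$ with $k\ge2$, or for nested probing.

## 2 Preliminaries

### 2.1 Mixed-binary programming

A **program** $I$ minimizes $c^Tx$ over the polytope
$$P=\{x:Ax\le d,\ \underline x\le x\le\overline x\},$$
subject to $x_a\in\{0,1\}$ for $a\in B$. All bounds are finite, and those of binary variables lie in $[0,1]$. The minimum over an empty set is $+\infty$. We fix $k\ge1$, and write $\mathbf a a$ for the tuple $\mathbf a$ followed by $a$.

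### 2.2 Probing

If one child of a variable is infeasible, the variable can be fixed and the test repeated (cf. Savelsbergh, 1994).

**Definition 1 (Probing).** For a polytope $K\subseteq P$, let $\Pr_0(K)=K$. For $j\ge1$, let $\Pr_j(K)$ be the result of repeating
$$K\leftarrow K\cap\{x: x_a=1-\alpha\text{ for all }(a,\alpha)\in B\times\{0,1\}\text{ with }\operatorname{Pr}_{j-1}(K\cap\{x_a=\alpha\})=\emptyset\}$$
until nothing changes.

### 2.3 A brief review of lift-and-project

The closure of Balas, Ceria and Cornuéjols (1993) is
$$N_0(K)=K\cap\bigcap_{a\in B}\operatorname{conv}\big(K\cap\{x_a\in\{0,1\}\}\big).$$
The operator $N$ of Lovász and Schrijver (1991) also requires the decompositions for $a$ and $b$ to agree on the linearized product $x_ax_b$. We use the iterates of both operators in unrolled form.

**Definition 2 (Certificate).** A certificate for $x$ has a vector $y^\alpha(\mathbf a;\cdot)$ for every $\mathbf a\in B^j$, $\alpha\in\{0,1\}^j$ and $0\le j\le k$. Its coordinates are a weight $\lambda=y^\alpha(\mathbf a;*)$ and one value for each variable. The vector for $j=0$ is $(1,x)$, and the following hold.

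- **(L1)** Each vector $(\lambda,y)$ satisfies $\lambda\ge0$, $Ay\le\lambda d$ and $\lambda\underline x\le y\le\lambda\overline x$.
- **(L2)** $y^\alpha(\mathbf a;a_j)=\alpha_j\,y^\alpha(\mathbf a;*)$ for $j\ge1$.
- **(L3)** $y^{\alpha0}(\mathbf aa;\cdot)+y^{\alpha1}(\mathbf aa;\cdot)=y^\alpha(\mathbf a;\cdot)$ for $j<k$ and $a\in B$.

Then $N_0^k(P)$ is the set of points with a certificate. The set $N^k(P)$ consists of the points with a certificate that also satisfies

- **(L4)** $y^{\alpha1}(\mathbf aa;b)=y^{\alpha1}(\mathbf ab;a)$ for $j<k$ and $a,b\in B$.

By (L1) and (L3), a valid inequality of $P$ that is tight at one vector is tight at all its descendants. We write
$$R_1^k(I)=\operatorname{Pr}_k(P),\qquad R_2^k(I)=N_0^k(P),\qquad R_3^k(I)=N^k(P).$$
Each of these contains every feasible solution of $I$.

## 3 Theoretical results

### 3.1 Graphs and local formulations

A **graph** has a finite set $U$ of labeled nodes and weighted undirected edges, without loops. We always add a **hub** $*\in U$. It has a reserved label and is joined to every other node by an edge of a reserved weight.

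A program is represented by its usual bipartite graph, plus a hub. Rows are labeled by their right-hand sides, variables by cost, bounds and integrality, and edges carry the nonzero entries of $A$. In the other direction, programs are built from graphs as follows.

**Definition 3 (Local formulation).** A local formulation $T$ assigns to each label its own finite set of *sorts*. A sort is either a variable sort, with a cost, bounds and an integrality flag, or a row sort, with a right-hand side. The program $T(G)$ has a variable or row $(v,\theta)$ for each node $v$ and each sort $\theta$ of its label.

The coefficient of $(v,\theta)$ in row $(u,\rho)$ is zero if $u$ and $v$ are distinct and nonadjacent. Otherwise it depends only on $\rho$, $\theta$, whether $u=v$, and the weight of $uv$.

Sorts at the hub give global variables and rows. Equations are written as pairs of rows. The usual dominating set program is an example, and so is the map that recovers a program from its bipartite graph.

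### 3.2 Subgraph GNNs with communication

The **anchors** of a program are its binary variables $B$. For a graph not viewed as a program, we take $B=U$.

There is one **copy** of the input for each $\mathbf a\in B^j$ with $0\le j\le k$. The copies $\mathbf aa$ are the children of $\mathbf a$, and the empty tuple is the root. This nesting follows Soeteman and ten Cate (2025). A **state** is a pair $(\mathbf a;v)$ with $v\in U$. Its initial feature records $j$, the labels of $a_1,\dots,a_j,v$, and the indicators $1_{v=a_i}$.

A state reads its successors under the following relations, whenever they exist.

| Relation | Successors |
|---|---|
| Message passing $E_w$ | $(\mathbf a;v)\to(\mathbf a;v')$ for each edge $vv'$ of weight $w$ |
| Readout $\Delta$ | $(\mathbf a;a)\to(\mathbf aa;a)$ |
| Broadcast $D$ | $(\mathbf aa;v)\to(\mathbf a;v)$ |
| Pooling $D^T$ | $(\mathbf a;v)\to(\mathbf aa;v)$ for each $a\in B$ |
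| Swap $S$ | $(\mathbf aa;b)\to(\mathbf ab;a)$ for $b\in B$ |

We identify each relation with its $0/1$ matrix.

**Definition 4 (Networks).** A depth-$k$ network of type 0 uses the $E_w$ and $\Delta$. Type 1 adds $D$, type 2 also adds $D^T$, and type 3 also adds $S$. A layer updates each state by an MLP. Its inputs are the state's feature and, for each relation, the sum of MLP messages from the successors. Edge messages may depend on $w$. Outputs are read from the root copy.

The network of Zhou, Wang and Li, read at the binary variables, is a special case of type 0 and depth 1. For every type, a layer costs $O(|B|^k)$ times as much as a message-passing layer.

A coloring of the states of one or more inputs is **stable** if states of equal color have equal initial features and, for each relation in use, equally many successors of each color. We write $G\equiv_\tau^kH$ if some coloring that is stable for type $\tau$ and depth $k$ gives the two root hubs the same color.

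The usual connection with color refinement applies. By induction on layers, features are constant on the classes of any stable coloring. Conversely, on a finite dataset, MLPs with one-hot features can carry out refinement until it stabilizes. A network can therefore output exactly the functions of the coarsest stable coloring.

### 3.3 Each network represents its relaxation

**Theorem 1.** Let $\tau\in\{1,2,3\}$. If two programs satisfy $I\equiv_\tau^kI'$, their optimal values over $R_\tau^k(I)$ and $R_\tau^k(I')$ are equal. On any finite dataset of programs, some network of type $\tau$ and depth $k$ outputs whether $R_\tau^k$ is empty and, if it is not, its optimal value and its optimal point of minimum Euclidean norm.

We first adapt the averaging argument for LPs (Grohe et al., 2014). Fix a stable coloring of two inputs. Primes refer to the second input.

**Lemma 1.** Two copies whose hubs have the same color contain equally many states of each color. The same holds if all their descendants are included.

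In either case, let $n_\gamma$ be this number for color $\gamma$. Let $\Pi$ be the doubly stochastic matrix with entry $1/n_\gamma$ between states of color $\gamma$, and $0$ between states of different colors. Then $R\Pi=\Pi R'$ for every relation $R$ on these states such that the coloring is stable for both $R$ and $R^T$.

*Proof.* The hub's color determines the multiset of colors in its copy. The color of $(\mathbf a;a)$ determines that of $(\mathbf aa;a)$, hence that of $(\mathbf aa;*)$. So the hub's color also determines the multiset of hub colors of the children, and the counts follow by induction.

Suppose a state of color $\gamma$ has $r$ successors of color $\delta$, and a state of color $\delta$ has $r'$ predecessors of color $\gamma$. The corresponding entries of $R\Pi$ and $\Pi R'$ are $r/n_\delta$ and $r'/n_\gamma$. They agree because $n_\gamma r=n_\delta r'$. ∎

*Proof of Theorem 1.* **Types 2 and 3.** Take $\Pi$ on all states. Given a certificate for $I'$, regard each $y^\alpha$ as a vector on states, equal to zero at rows and at other depths.

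The weight $\lambda$ is read along the hub edge, and $Ay$ is read by $\sum_w wE_w$ over the ordinary weights. Condition (L3) is $y^{\alpha0}+y^{\alpha1}=Dy^\alpha$. Condition (L4) is $y^{\alpha1}=Sy^{\alpha1}$ at binary variables. Thus every condition says that a fixed linear combination of vectors $y^\alpha$ and $Ry^\alpha$ is nonnegative, or zero, at all states with a given initial feature.

The matrix $\Pi$ is nonnegative, respects initial features, and intertwines all the relations involved. So the vectors $\Pi y^\alpha$ form a certificate for $I$. The objective is preserved because $\Pi$ is doubly stochastic and costs are constant on colors. Exchanging $I$ and $I'$ gives equality of the values.

**Type 1.** Consider two copies, one from each program, with equal hub colors. Call $K\subseteq P$ and $K'\subseteq P'$ *matched* on these copies if both arise by imposing $x_b=\alpha$ whenever the pair (color of $b$, $\alpha$) lies in one common set. Lemma 1 for the two copies gives objective-preserving maps between matched sets in both directions. Matched sets therefore have equal optimal values.

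We claim that $\Pr_i$ preserves matchedness on copies of depth at most $k-i$. This is trivial for $i=0$. For $i\ge1$, let $K,K'$ be matched on $\mathbf a,\mathbf a'$, and let the binary variables $b,b'$ have equal colors there.

By $\Delta$, the children $\mathbf ab$ and $\mathbf a'b'$ have equal hub colors. By $D$, colors in the children determine colors in the parents. Hence $K\cap\{x_b=\alpha\}$ and $K'\cap\{x_{b'}=\alpha\}$ are matched on the children. By induction, $\Pr_{i-1}$ empties both or neither. So each round of Definition 1 fixes variables according to their colors, which proves the claim. Apply it to $P,P'$ on the root copies.

**Optimal points.** In every case, the root block $\Pi_0$ and its transpose map the two relaxations into each other. They preserve the objective and do not increase norms. The unique minimum-norm optima therefore satisfy $x=\Pi_0x'$ and $x'=\Pi_0^Tx$, so they are the same function of the color. All claimed outputs are thus functions of the coarsest stable coloring. ∎

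### 3.4 Each relaxation needs its network

**Theorem 2.** Let $\tau\in\{1,2,3\}$. For graphs $G,H$, the following are equivalent.

1. $G\equiv_\tau^kH$.
2. $T(G)\equiv_\tau^kT(H)$ for every local formulation $T$.
3. For every $T$, the optimal values over $R_\tau^k(T(G))$ and $R_\tau^k(T(H))$ are equal.
4. For every $T$, these two relaxations are both empty or both nonempty.

Consequently, any model that represents the value of $R_\tau^k$ separates, through some local formulation, every pair of graphs that the type-$\tau$ network separates. The network itself separates no further pairs in this way.

Theorem 1 gives (2)⇒(3), and (3)⇒(4) is immediate. We prove (1)⇒(2) next, and then prepare the converse in three lemmas.

**Lemma 2.** Statement (1) implies statement (2).

*Proof.* Let $\chi$ witness (1). Regard the hub of $T(G)$ as one more sort at the hub of $G$, and likewise for $H$. Give the state $((a_1,\theta_1),\dots,(a_j,\theta_j);(v,\theta))$ the color
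$$\big(\theta_1,\dots,\theta_j,\theta,\ \chi(a_1,\dots,a_j;v)\big).$$
This determines the initial feature.

Fix the sorts of a prospective successor. The $E_w$-successors then correspond to $v$ itself or to neighbors of $v$, with a prescribed label and prescribed edge weights. The successors under $\Delta,D,D^T,S$ correspond to successors of $(\mathbf a;v)$ under the same relation, with prescribed labels. In each case stability of $\chi$ determines the color counts. ∎

Let $M_w^G$ be the adjacency matrix of weight $w$. Let $Q(G,H)$ be the polytope of nonnegative $U(G)\times U(H)$ matrices $X$ such that:

- all row and column sums are $1$;
- $X_{vb}=0$ whenever $v$ and $b$ have different labels;
- $M_w^GX=XM_w^H$ for every weight $w$ of $G$ or $H$.

Declare all entries binary. For fixed $H$ and a fixed list of weights, this is a local formulation $\mathrm{Iso}_H$ applied to $G$. The entries $X_{vb}$ sit at $v$, and the column sums are rows at the hub. The identity matrix solves $\mathrm{Iso}_H(H)$.

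**Lemma 3.** If $\Pr_k(Q(G,H))\neq\emptyset$, then $G\equiv_1^kH$.

*Proof.* Put $K[\emptyset,\emptyset]=\Pr_k(Q(G,H))$. For tuples $\mathbf u$ in $G$ and $\mathbf a$ in $H$ of length $j<k$, put
$$K[\mathbf uu,\mathbf aa]=\operatorname{Pr}_{k-j-1}\big(K[\mathbf u,\mathbf a]\cap\{X_{ua}=1\}\big).$$
Link $(\mathbf u;v)$ to $(\mathbf a;b)$ if $X_{vb}>0$ for some $X\in K[\mathbf u,\mathbf a]$. Color the states by connected components of the links.

The root hubs are linked. Linked states have equal initial features, since $X_{u_ia_i}=1$ for all $i$. Their $D$-successors are linked because the sets $K[\cdot,\cdot]$ are nested. If $j<k$ and $X_{vb}>0$, probing has not fixed $X_{vb}$ to zero, so $K[\mathbf uv,\mathbf ab]\ne\emptyset$. Hence the $\Delta$-successors are linked too.

For $E_w$, fix a color, and let $g,g'$ be its indicator vectors in the copies $\mathbf u,\mathbf a$. For $X\in K[\mathbf u,\mathbf a]$ we have $Xg'=g$ and $X^Tg=g'$. The neighbor counts $h=M_w^Gg$ and $h'=M_w^Hg'$ therefore satisfy $h=Xh'$ and $h'=X^Th$. Thus
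$$\sum_{v,b}X_{vb}(h_v-h'_b)^2=\|h\|^2+\|h'\|^2-2h^TXh'=0.$$
Linked states have equal counts, so the coloring is stable. ∎

For the other two types we use an intermediate object. A **coupling** from $G$ to $H$ consists of matrices $X[\mathbf u,\mathbf a]$, for $\mathbf u\in U(G)^j$, $\mathbf a\in U(H)^j$ and $j\le k$. Each is a nonnegative multiple of a matrix in $Q(G,H)$. The multiplier is its hub entry, denoted $\lambda[\mathbf u,\mathbf a]$. We require $\lambda[\emptyset,\emptyset]=1$ and

- **(C1)** $X[\mathbf uu,\mathbf aa]_{ua}=\lambda[\mathbf uu,\mathbf aa]$;
- **(C2)** $\sum_aX[\mathbf uu,\mathbf aa]=X[\mathbf u,\mathbf a]$ for every $u$.

The coupling is **symmetric** if also

- **(C3)** $X[\mathbf uu,\mathbf aa]_{vb}=X[\mathbf uv,\mathbf ab]_{ua}$.

Condition (C2) sums over $H$ only, which is why the next lemma asks for both directions.

**Lemma 4.** If there are couplings from $G$ to $H$ and from $H$ to $G$, then $G\equiv_2^kH$. If both are symmetric, then $G\equiv_3^kH$.

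*Proof.* Let $\Pi$ have entry $X[\mathbf u,\mathbf a]_{vb}$ between $(\mathbf u;v)$ and $(\mathbf a;b)$, and zero between different depths. Its row sums are $\sum_{\mathbf a}\lambda[\mathbf u,\mathbf a]=1$, by (C2).

By (C1), row $u$ and column $a$ of $X[\mathbf uu,\mathbf aa]$ vanish outside their common entry. So (C2) gives $\lambda[\mathbf uu,\mathbf aa]=X[\mathbf u,\mathbf a]_{ua}$, whose sum over $u$ is $\lambda[\mathbf u,\mathbf a]$. By induction $\sum_{\mathbf u}\lambda[\mathbf u,\mathbf a]=1$, and $\Pi$ is doubly stochastic.

If $X[\mathbf u,\mathbf a]_{vb}>0$, the same holds for all prefixes of the two tuples. Then (C1) shows that $u_i$ and $a_i$ have equal labels, and that $v=u_i$ exactly when $b=a_i$. Hence $\Pi$ respects initial features. Also $R^G\Pi=\Pi R^H$ holds for $R=E_w$ by the definition of $Q$, for $R=D$ by (C2), and for $R=S$ if (C3) holds.

Build $\Pi'$ in the same way from the reverse coupling. The doubly stochastic matrix
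$$W=\begin{pmatrix}0&\Pi\\ \Pi'&0\end{pmatrix}$$
commutes with $R=R^G\oplus R^H$ for each of these relations. The Cesàro means of its powers converge to the matrix $\overline W$ that averages over each connected component of the support of $W$. Since $\overline W$ is symmetric and commutes with $R$, it also commutes with $R^T$.

So $R$ and $R^T$ preserve the vectors that are constant on components. The same is true of $\Delta$, which is $D^T$ times the diagonal matrix of the feature "$v$ is the last anchor". The components therefore form a stable coloring. The root hubs lie in one component because $\lambda[\emptyset,\emptyset]=1$. ∎

The main difficulty is to obtain a coupling from $N_0^k$. Condition (C2) is a many-way disjunction, whereas $N_0$ only sees two-way ones. Auxiliary variables do not help directly, because all disjunctions must average to the same values of those variables. We store the auxiliary data with opposite signs in the two children, so that it cancels in the parent.

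**Lemma 5.** For all $G,H$ there is a local formulation $L$ such that $R_2^k(L(H))\ne\emptyset$, and such that $R_2^k(L(G))\ne\emptyset$ implies a coupling from $G$ to $H$.

*Proof.* **Construction.** The program $L(G)$ has the following variables:

- binary variables $z_u^j$ for $u\in U(G)$ and $1\le j\le k$, for which we write $\zeta_u^j=2z_u^j-1$;
- continuous $U(G)\times U(H)$ matrices $Z^{\mathbf a}$ with entries in $[-1,1]$, for $\mathbf a\in U(H)^j$ and $0\le j\le k$;
- continuous hub variables $g_j^\epsilon\in[0,2^k]$, for $1\le j\le k$ and $\epsilon=\pm1$.

We impose
$$g_j^\epsilon\le2^k(1-\epsilon\zeta_u^j)\qquad\text{for all }j,\epsilon,u.\tag{1}$$

For $\sigma\in\{\pm1\}^k$, abbreviate $X^{\mathbf a}=\sigma_1\cdots\sigma_jZ^{\mathbf a}$, where $j=|\mathbf a|$. Let $\Sigma(\sigma)$ be the following linear system. Each $X^{\mathbf a}$ satisfies the constraints of $Q(G,H)$ with row and column sums $X^{\mathbf a}_{**}$ in place of $1$, and
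$$X^\emptyset_{**}=1,\qquad\sum_aX^{\mathbf aa}=X^{\mathbf a},\qquad\sum_{\mathbf a\in U(H)^j}X^{\mathbf a}_{ua_j}=\sigma_j\zeta_u^j\quad(u\in U(G),\ 1\le j\le k).\tag{2}$$
For every $\sigma$, we include all inequalities of $\Sigma(\sigma)$, each relaxed by $\Gamma\sum_jg_j^{\sigma_j}$. The constant $\Gamma$ is chosen below. Every row either sits at the hub or involves only one node and its neighbors, including the hub. So $L$ is local.

**The closure of $L(H)$ is nonempty.** For $\zeta\in\{0,\pm1\}^{k\times U(H)}$ with at most $k$ nonzero entries, define a point $x(\zeta)$ by
$$z=\frac{1+\zeta}2,\qquad Z^{\mathbf a}=\zeta^1_{a_1}\cdots\zeta^j_{a_j}\,\mathrm{Id},\qquad g_j^\epsilon=\prod_u(1-\epsilon\zeta_u^j).$$
The bounds and (1) hold.

Fix $\sigma$. If $\sum_jg_j^{\sigma_j}=0$, each of the $k$ blocks $\zeta^j$ has an entry $\sigma_j$, say at $u_j$, and there are no other nonzero entries. Then $X^{\mathbf a}$ is the identity for $\mathbf a=(u_1,\dots,u_j)$ and zero otherwise, so $\Sigma(\sigma)$ holds. If the sum is not zero, it is at least $1$. Hence a large enough $\Gamma$ makes all of these finitely many points feasible for the LP.

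The map $x(\zeta)$ is affine in each coordinate of $\zeta$. If a coordinate is zero, $x(\zeta)$ is the midpoint of the two points obtained by setting it to $\pm1$. If it is nonzero, the corresponding binary variable is already integral. By induction on $i$, the point $x(\zeta)$ lies in $N_0^i$ whenever $\zeta$ has at most $k-i$ nonzero entries. In particular, $x(0)\in R_2^k(L(H))$.

**A certificate for $L(G)$ gives a coupling.** For $\mathbf u\in U(G)^k$, let $y[\mathbf u,\sigma]$ be the certificate vector reached by branching on $z^1_{u_1},\dots,z^k_{u_k}$ with values $(1+\sigma_j)/2$. For $\mathbf a\in U(H)^j$, set
$$X[(u_1,\dots,u_j),\mathbf a]=\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_j\,Z^{\mathbf a}\big(y[\mathbf u,\sigma]\big).\tag{3}$$
Summing out $\sigma_k,\dots,\sigma_{j+1}$ with (L3) shows that this does not depend on $u_{j+1},\dots,u_k$.

Normalize a vector $y[\mathbf u,\sigma]$ of positive weight. It has $\zeta^j_{u_j}=\sigma_j$ for all $j$. By (1), every $g_j^{\sigma_j}$ vanishes, so $\Sigma(\sigma)$ holds exactly. By (2),
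$$\sum_{\mathbf a\in U(H)^j}X^{\mathbf a}_{u_ja_j}=1=\sum_{\mathbf a\in U(H)^j}X^{\mathbf a}_{**}.$$
Since $X^{\mathbf a}_{u_ja_j}\le X^{\mathbf a}_{**}$, equality holds term by term. The matrices $X^{\mathbf a}$ thus satisfy all coupling conditions along the prefixes of $\mathbf u$. These conditions are linear and do not depend on $\sigma$, so they also hold for the convex combination (3). ∎

*Proof of Theorem 2.* It remains to show that statement (4) implies statement (1).

For $\tau=1$, apply statement (4) to $\mathrm{Iso}_H$ and use Lemma 3.

For $\tau=2$, apply it to the formulations of Lemma 5 for $(G,H)$ and for $(H,G)$, and use Lemma 4.

For $\tau=3$, applying it to $\mathrm{Iso}_H$ gives a certificate for $Q(G,H)$ satisfying (L4). Set
$$X[\mathbf u,\mathbf a]=y^{1\cdots1}\big((u_1,a_1),\dots,(u_j,a_j);\cdot\big).$$
Then (L2) gives (C1), and (L4) gives (C3). Conditions (L2) and (L3) give $\lambda[\mathbf uv,\mathbf ab]=X[\mathbf u,\mathbf a]_{vb}$. Hence
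$$\sum_aX[\mathbf uu,\mathbf aa]_{vb}=\sum_aX[\mathbf uv,\mathbf ab]_{ua}=\lambda[\mathbf uv,\mathbf ab]=X[\mathbf u,\mathbf a]_{vb},$$
which is (C2). Exchange $G$ and $H$, and apply Lemma 4. ∎

Since $Q(H,G)$ is the transpose of $Q(G,H)$, the proof also characterizes the Lovász–Schrijver hierarchy for graph isomorphism.

**Corollary 1.** $N^k(Q(G,H))\ne\emptyset$ if and only if $G\equiv_3^kH$.

**Remark 1.** For $\tau=2,3$, inequivalent graphs can also be separated by feasible programs. Take a formulation violating statement (4), relax every row by one hub variable $s\ge0$ with a large upper bound, and minimize $s$. Tightness passes to descendants in a certificate, so the new value is zero exactly when the original relaxation is nonempty.

## 4 Separating instances

**Theorem 3.**

(a) For every $k$, there are two set covering programs with an objective cutoff and $O(2^k)$ variables that are $\equiv_0^k$-equivalent. One has an integer solution, and $\Pr_1$ proves the other infeasible.

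(b) There are two feasible programs that are $\equiv_1^1$-equivalent and have different optimal values over $N_0(P)$.

(c) For every $k$, there are two unweighted set covering programs with $O(2^k)$ variables that are $\equiv_2^k$-equivalent and have different optimal values over $N(P)$.

### 4.1 Setup

Parts (a) and (c) use Tseitin's parity constraints and the flipping argument of Cai, Fürer and Immerman (1992). The choice of a ladder in (c) is suggested by Huynh et al. (2022). Ladders also appear in Soeteman and ten Cate (2025).

Let $F$ be a connected simple graph of minimum degree at least two, without a hub. Orient its edges arbitrarily, and let $t:V(F)\to\mathbb F_2$ be a *charge*. The program $I(F,t)$ has a binary variable $x_{v,s}$ for each vertex $v$ and each assignment $s$ of bits to the edges at $v$ with sum $t(v)$. It minimizes $\sum x_{v,s}$ subject to
$$\sum_sx_{v,s}\ge1\quad(v\in V(F)),\qquad\sum_{s_e=\beta}x_{v,s}+\sum_{s_e\ne\beta}x_{w,s}\ge1\quad(e=(v,w),\ \beta\in\mathbb F_2).$$
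The optional cutoff is the row $\sum x_{v,s}\le|V(F)|$.

Every LP point has value at least $|V(F)|$, and at that value all rows are tight. A tight point gives a probability distribution on assignments at each vertex, and adjacent vertices induce the same distribution on their common edge. If the total charge is even, the parity system on the connected graph $F$ is solvable, so an integer point of value $|V(F)|$ exists.

**Lemma 6.** Let $t,t'$ have even and odd total charge. Suppose each $\mathbf v\in V(F)^j$, $j\le k$, has a 2-connected subgraph $C(\mathbf v)$ of $F-\mathbf v$.

1. If $C(\mathbf vw)$ always lies in the component of $F-\mathbf v-w$ containing $C(\mathbf v)-w$, then $I(F,t)\equiv_0^kI(F,t')$.
2. If always $C(\mathbf vw)\subseteq C(\mathbf v)$, then $I(F,t)\equiv_2^kI(F,t')$.

Both statements hold with or without the cutoff.

*Proof.* Partition the nodes into *fibers*. The variables at a vertex form one fiber, which *freezes* the edges at that vertex. The two rows of an edge form one fiber, which freezes that edge. Every other node is a fiber that freezes nothing.

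The *shape* $\pi=(\mathbf v;f)$ of a state lists the vertices of its anchors and the fiber of its last node. Let $C(\mathbf v)-f$ denote $C(\mathbf v)$ with the vertex or edge of $f$ deleted, if there is one. This graph is connected and has at least two vertices. Delete from $F$ all edges frozen by the anchors or by $f$, and let $K(\pi)$ be the component containing $C(\mathbf v)-f$. It contains no vertex whose variable fiber occurs in $\pi$.

If a relation in use leads from shape $\pi$ to shape $\pi'$, then $K(\pi)$ and $K(\pi')$ share a vertex:

- For $E_w$, at most one of the two fibers consists of variables, so at most one vertex of $C(\mathbf v)$ is lost.
- For $\Delta$, this is the first hypothesis, which the second implies.
- For $D$ and $D^T$, the second hypothesis gives $C(\mathbf vw)-f\subseteq C(\mathbf v)-f$.

For $\phi\in\mathbb F_2^{E(F)}$, let $\partial\phi(v)$ be the sum of $\phi$ over the edges at $v$. Call $\phi$ *admissible* for $\pi$ if $t+t'+\partial\phi$ is supported in $K(\pi)$. Adding such a $\phi$ to all bits $s_e$ and $\beta$ is a bijection between the states of shape $\pi$ in the two programs. It preserves initial features. Link each state $\omega$ to all its images $\phi\omega$, and color by connected components. The root hubs are linked by $\phi=0$.

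Consider a link from $\omega$ to $\phi\omega$ and a successor shape $\pi'$. The vector $t+t'+\partial\phi$ has odd weight and is supported in the connected graph $K(\pi)$. By changing $\phi$ on edges of $K(\pi)$, we can move its support to a single vertex of $K(\pi)\cap K(\pi')$. These edges are not frozen in $\pi$, so $\phi\omega$ is unchanged.

Now $\phi$ is admissible for both shapes. It maps the successors of $\omega$ of shape $\pi'$ bijectively to those of $\phi\omega$, along links. The coloring is therefore stable. ∎

### 4.2 Proof of Theorem 3

**(a)** Let $F$ be the chain of $m=2^{k+1}-1$ triangles $p_{i-1}q_ip_i$. For $|\mathbf v|=j$, maintain a run of $2^{k+1-j}-1$ consecutive triangles avoiding $\mathbf v$, and let $C(\mathbf v)$ be the middle one. The runs on its two sides are vertex-disjoint. One of them avoids the next anchor $w$ and meets $C(\mathbf v)-w$, and we continue with that run. Lemma 6(1) applies to the programs with cutoff.

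Suppose that $\Pr_1(P)\ne\emptyset$ for a charge $t$. Call an assignment *live* if its variable is positive somewhere on $\Pr_1(P)$. Let $c_i$ be the total charge of $p_0,q_1,p_1,\dots,q_i,p_i$. We claim that every live assignment at $p_i$ has sum $c_i$ on its edges in triangle $i+1$. This is clear for $i=0$.

If $s$ is live at $p_i$, some point of $\Pr_1(P)$ has $x_{p_i,s}=1$. At that point, tightness and the parity at $q_i$ determine all three bits of triangle $i$. An assignment in the support at $p_{i-1}$ is live, so
$$s_{p_ip_{i-1}}+s_{p_iq_i}+t(q_i)=c_{i-1}.$$
The parity at $p_i$ now gives the claim. For $i=m$ the sum in the claim is empty, so $c_m=0$. Probing therefore refutes the odd instance.

**(b)** We use results of Zhang et al. (2023) on connected simple graphs. Their tests refine pair colors $\chi(a,v)$, starting from $1_{a=v}$, by the multiset of $\chi(a,w)$ over the neighbors $w$ of $v$. PSWL(VS) also reads $\chi(v,v)$, while GSWL also reads the multiset $\chi(\cdot,v)$. Both compare graphs by their multisets of row multisets. By their Theorem 7.1, some $G,H$ are distinguished by GSWL but not by PSWL(VS). By their Theorem 4.4, this remains true when PSWL(VS) also reads the row multiset $\chi(a,\cdot)$.

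Let $\chi$ be the stable coloring of this last test. For $a,v\ne*$, color $(a;v)$ by $\chi(a,v)$. Color $(a;*)$, $(*;a)$ and $(\emptyset;a)$ by $\chi(a,a)$, tagged by which of the three forms occurs. Give $(*;*)$ and $(\emptyset;*)$ one color each. This coloring is stable for type 1, so $G\equiv_1^1H$.

A coloring witnessing $G\equiv_2^1H$ would restrict to a GSWL-stable coloring, by $D$ followed by $D^T$. By Lemma 1, its multisets of rows would agree. Hence $G\not\equiv_2^1H$. Theorem 2 and Remark 1 give the two programs.

**(c)** Let $F$ be the ladder with $m=2^{k+1}$ rungs $p_iq_i$ and rail edges $e_i=p_ip_{i+1}$ and $f_i=q_iq_{i+1}$. Start with $C(\emptyset)=F$, and at each new anchor keep a half of the current ladder that avoids it. At least two rungs remain, so Lemma 6(2) applies. The even instance has value $|V(F)|$ over $N(P)$.

Suppose a point of $N(P)$ has that value for a charge $t$. All vectors in its certificate are tight. Call $(v,s)$ and $(w,s')$ *compatible* if $y^1((v,s);(w,s'))>0$. By (L4), this relation is symmetric. Let $c_i$ be the charge of the first $i$ rungs, and treat the bits of the missing edges $e_0,f_0,e_m,f_m$ as zero. We claim that compatible assignments $s$ at $p_i$ and $s'$ at $q_i$ satisfy
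$$s_{e_{i-1}}+s'_{f_{i-1}}=c_{i-1}.$$

This is clear for $i=1$. Assume it for $i$. Compatible assignments agree on the rung, so $s_{e_i}+s'_{f_i}=c_i$. Thus in $y^1((p_i,s);\cdot)$, the bit $f_i$ is always $s_{e_i}+c_i$ at $q_i$, and hence also at $q_{i+1}$ when $i<m$. By symmetry, in $y^1((q_{i+1},s'');\cdot)$, the bit $e_i$ is always $s''_{f_i}+c_i$ at $p_i$, and hence also at $p_{i+1}$. This is the claim for $i+1$.

A compatible pair exists at the last rung, and it gives $c_m=0$. So the odd instance has value greater than $|V(F)|$. That value is finite, because the all-ones vector is feasible. ∎

## 5 Conclusion

The correspondence between anchored copies and branching disjunctions extends well beyond Strong Branching. Broadcasting, pooling and swapping have exactly the distinguishing power of probing, $N_0$ and $N$, at every rank. These are statements about representation on finite datasets of mixed-binary programs. They do not show that small networks suffice or that training will find them. They do suggest how to spend a limited budget: a second anchor multiplies the cost of a layer by the number of binary variables, while communication changes it only by a constant factor and can achieve what no fixed number of anchors can.
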